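# A Society of Agents without Resets: Concurrent Thompson Sampling Is Near-Optimal for Every Coalition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $n$ agents that act simultaneously in copies of an unknown average-reward MDP with $S$ states, $A$ actions and diameter at most $D$. The agents pool their observations, are never reset, and may have entirely different reward functions. We give a Thompson sampling (TS) rule in which each agent draws its own model and optimizes its own reward. The rule uses neither $n$ nor the horizon $T$. Under any prior, every set of $k$ agents that follow it has total Bayesian regret
$$\tilde O\big(\sqrt{DSAkT}+kDS+DS^2A\big),$$
however the remaining agents act.

For $\log(nS)\lesssim D\le S$, we show that the first two terms are optimal up to logarithmic factors, even for a central planner. The second term is a cost per agent that polynomially many collaborators cannot remove. It grows from $DS$ to $DSA$ if all agents follow one deterministic policy, so independent sampling saves a factor of $A$. We also show that resampling only when visit counts double, as in the earlier concurrent TS algorithm, can have nearly linear regret.

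## 1 Introduction

In concurrent reinforcement learning [15], several agents act at the same time in copies of one unknown environment and pool what they observe. A fleet of delivery vehicles and a group of warehouse robots are typical examples. Two features of such systems are missing from the usual episodic model. First, nobody returns a vehicle to its starting state after a fixed number of steps. Second, the members of a fleet share their dynamics but seldom their objective: they have different destinations, and they weigh time, fuel and risk differently. We ask whether agents that each pursue their own goal can still learn as efficiently as a centrally planned team.

One line of work is based on optimism. For a single agent, UCRL2 has regret $\tilde O(DS\sqrt{AT})$, against a lower bound of order $\sqrt{DSAT}$ [10]. The sharpest upper bound we know of is $\tilde O(\sqrt{DSAT}+DS^2A)$ [18]. For $n$ agents, [1] states a total regret of $\tilde O(DS\sqrt{AnT})$, and [16] analyzes UCRL2 for agents with different rewards. These analyses treat the other agents as a source of extra samples. They do not show any benefit from agents exploring in different ways, a question raised in [7].

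A second line is based on Thompson sampling, also called posterior sampling [11]. Dimakopoulou and Van Roy [8] argued that concurrent agents must adapt to shared data, commit to a hypothesis, and diversify. Chen et al. [5] began the regret analysis of concurrent TS, and [6] treats randomized value functions. For the infinite-horizon problem, [5] states Bayesian bounds of $\tilde O(DS\sqrt{AnT})$ for general priors and $\tilde O(D\sqrt{SAnT})$ for Dirichlet priors, and it leaves heterogeneous rewards open.

However, the infinite-horizon algorithm of [5] gives one common sample to all agents and replaces it only when a visit count doubles. Such stopping rules were known to break the standard Bayesian argument [12], and we show that this one can fail outright. The known single-agent repairs either add optimism [2] or resample on the order of $\sqrt T$ times [13, 17]. Each resampling costs up to $D$, so running the latter analysis for every agent gives a term $nD\sqrt T$ and no gain from cooperation. Our goal is an exact posterior sampling algorithm that obtains the full gain.

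### 1.1 Our Contributions

Our main result is the bound in the abstract (Theorem 3.1). It holds simultaneously for all coalitions and all horizons, under an arbitrary correlated prior. For the whole society, the regret per agent is
$$\tilde O\Big(\sqrt{DSAT/n}+DS+DS^2A/n\Big).$$
The leading term improves the general bounds stated in [1, 5] by $\sqrt{DS}$, although the agents may now have $n$ different objectives. We also derive bounds for individual agents and a worst-case bound (Corollaries 3.2 and 3.3).

Theorem 4.1 gives matching lower bounds for the first two terms, for each coalition size. The third term is dominated whenever $k\ge SA$ or $kT\ge DS^3A$. Theorem 4.2 separates independent sampling from shared-policy algorithms. Proposition 4.3 gives the counterexample to doubling alone.

There are two main new ingredients. One is a commitment time set by the posterior uncertainty about the agent's optimal gain. The other is a martingale argument showing that a typical agent is affected by only $\tilde O(S)$ of the $\tilde O(SA)$ doublings.

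Several other ingredients are borrowed. Combining a deadline with a doubling test is due to [13]. Our treatment of estimation error adapts the empirical-reference and variance argument that Goo and Hong [9] gave for single-agent episodic TS (see also [18]). Our union bound over doubling times is inspired by the profiles of [19]. The lower bounds build on [10] and on the combination locks used for batched learning in [3, 20].

## 2 Problem Formulation

Let $\mathcal S$ and $\mathcal A$ be the state and action spaces, and call $x=(s,a)$ a *pair*. An MDP $M$ assigns to every pair a distribution over outcomes $(s',r^1,\dots,r^n)\in\mathcal S\times[0,1]^n$. We write $P_M(x)$ for the law of $s'$ and $r_M^p(x)$ for the mean of $r^p$. The true MDP $M^*$ is drawn from a known prior $\phi$ on a standard Borel space of models.

The initial states are fixed and arbitrary. At each time $t=1,2,\dots$, every agent $p\in[n]$ plays a pair $x_t^p=(s_t^p,a_t^p)$. An independent outcome is drawn from $M^*$ and made public. The agent moves to the next state in that outcome and receives its own reward coordinate, denoted $r_t^p$.

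**Remark 2.1.** This model covers a common unknown reward. It also covers $n$ arbitrary known reward functions, in which case the posterior depends only on transitions and no agent needs to know another's goal. It does not cover unknown rewards that only their owner can observe.

**Assumption 2.1.** There is a known $D\ge1$ such that, for every model $M$ and agent $p$, the optimality equation
$$\lambda_M^p+h_M^p(s)=\max_a\big[r_M^p(s,a)+P_M(s,a)h_M^p\big]\qquad(s\in\mathcal S)$$
has a solution with $0\le h_M^p\le D$. We fix such a solution and a deterministic maximizing policy $\pi_M^p$, measurably in $M$.

Here $\lambda_M^p\in[0,1]$ is the optimal gain. The assumption holds whenever $M$ has diameter at most $D$, meaning that any state can be reached from any other in expected time at most $D$ [4, 14].

**Definition 2.1.** The Bayesian regret of a coalition $I\subseteq[n]$ is
$$\mathrm{BayesRegret}(I,T)=\mathbb E\sum_{p\in I}\sum_{t=1}^T\big(\lambda^p_{M^*}-r_t^p\big).$$

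**Definition 2.2.** Let $N_t(x)$ be the number of plays of $x$ by all agents before time $t$. The pair $x$ *doubles at time $t$* if $N_{t-1}(x)<2^j\le N_t(x)$ for some integer $j\ge0$.

**Notations** The $\sigma$-field $\mathcal F_t$ contains all actions, outcomes and internal randomness before time $t$. All agents choose their actions from $\mathcal F_t$ and fresh randomness. Hence the posterior $\phi_t=\mathbb P(M^*\in\cdot\mid\mathcal F_t)$ is determined by the pooled observations. We identify a policy $\pi$ with its set of $S$ pairs $(s,\pi(s))$. The span of a function is its maximum minus its minimum. We put $\iota=\log(3nSAT)$, and $c,C$ denote positive absolute constants that may change from line to line.

## 3 Upper Bounds

**Algorithm** Agent $p$ measures its uncertainty about its optimal gain by
$$\sigma_t^p=\iint\big(\lambda^p_M-\lambda^p_{M'}\big)_+\,\phi_t(dM)\,\phi_t(dM').$$
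Its *commitment time* $L_t^p$ is the smallest power of two that is at least $10D/\sigma_t^p$, with $L_t^p=\infty$ if $\sigma_t^p=0$. Thus
$$10D\le L_t^p\sigma_t^p<20D\qquad\text{whenever }\sigma_t^p>0.\tag{1}$$

---

**Algorithm 1:** Concurrent TS with adaptive commitment (run by agent $p$)

**Data:** prior $\phi$, bound $D$.

**for** $t=1,2,\dots$ **do**

1. If $t=1$, or $t$ is the deadline, or some pair in the agent's current policy doubles at time $t$:
   - draw $M\sim\phi_t$, independently of the other agents;
   - adopt the policy $\pi_M^p$ and set the deadline to $t+L_t^p$.
2. Play the current policy for one step and publish the outcome.

---

**Intuition for the commitment time** A sample falls short of the true gain by $\sigma_t^p$ per step on average, and replacing it costs about $D$. The deadline balances these two costs. By symmetry, a sample also exceeds the true gain by $\sigma_t^p$ on average. Following such a sample produces prediction errors, and a whole coalition can make only a limited amount of these. So deadlines are rarely reached.

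**Intuition for the $\tilde O(DS)$ cost per agent** A fresh sample uses the pair $x$ with probability
$$q_t^p(x)=\mathbb P(x\in\pi^p_{M^*}\mid\mathcal F_t).$$
These probabilities are martingales that sum to $S$. By Doob's inequality, even their maxima over time sum to only $S(1+\log A)$ in expectation. Most doublings therefore leave most agents undisturbed.

**Decomposition of the Regret:** Consider one step of agent $p$, who holds the sample $M$ and plays $x=(s,a)$. Drop the index $p$, and let a star denote a quantity of $M^*$. Define
$$\Delta=\lambda^*+h^*(s)-r^*(x)-P^*(x)h^*\ge0,\qquad \delta=h_M-h^*,$$
$$e=r_M(x)-r^*(x)+\big(P_M(x)-P^*(x)\big)h_M .$$
The regret is the sum of the gaps $\Delta$, up to a telescoping term. Subtracting the definition of $\Delta$ from the optimality equation of $M$ gives
$$\lambda_M-\lambda^*+\Delta=e+P^*(x)\delta-\delta(s).\tag{2}$$

### 3.1 Bayesian Regret Bound under General Prior Distribution

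**Theorem 3.1. (Regret Bound for Every Coalition)** Let $\phi$ satisfy Assumption 2.1. Let $I$ be any fixed set of $k\ge1$ agents that run Algorithm 1, and let the other agents use arbitrary rules. Then, for every $T$,
$$\mathrm{BayesRegret}(I,T)\le C\,\mathcal B(k),\qquad \mathcal B(k)=\iota\sqrt{DSAkT}+\iota^4kDS+\iota^2DS^2A .$$

**Proof Sketch:** By (1) and (2), the regret is controlled by the total prediction error $\sum|e|$ and the number of samples drawn. The main difficulty is that doubling times depend on the samples, so optimistic samples may be discarded preferentially. We fix a timetable of doublings, bound its effect by a maximal inequality, and then take a union bound over all timetables. The union bound is paid once for the whole coalition. This bounds the number of samples by the prediction error, and a variance argument closes the recursion. The full proof is in Appendix B.

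### 3.2 Individual and Worst-case Bounds

**Corollary 3.2. (Individual Regret)** Suppose that all agents run Algorithm 1. For every $k$, the $k$-th largest individual Bayesian regret is
$$\tilde O\big(\sqrt{DSAT/k}+DS+DS^2A/k\big).$$
The same bound holds for each of any $k$ agents that have the same reward, initial state and map $M\mapsto\pi_M^p$.

*Proof.* Apply Theorem 3.1 to the $k$ agents with the largest Bayesian regrets. For the second claim, the $k$ regrets are equal by symmetry. $\square$

**Corollary 3.3. (Worst-case Regret)** Fix $T$ and any $n$ known reward functions. There is a randomized algorithm for the $n$ agents whose expected total regret is at most $C\mathcal B(n)$ on every MDP of diameter at most $D$.

*Proof.* The team has finitely many deterministic $T$-step strategies, and regret is bounded. By the minimax theorem, the minimax regret equals the supremum, over finitely supported priors, of the optimal Bayesian regret. Theorem 3.1 bounds the latter. $\square$

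## 4 Lower Bounds

In this section, an algorithm may control all agents centrally and knows the prior and the reward functions. Theorems 4.1 and 4.2 assume
$$S,A\ge2,\qquad C_0\log(nS)\le D\le S,\tag{3}$$
where $C_0$ is a sufficiently large absolute constant. Their priors are supported on MDPs with at most $S$ states, $A$ actions and diameter at most $D$. Full proofs are in Appendix C.

### 4.1 Lower Bound for Every Algorithm

**Theorem 4.1. (Lower Bound for Every Coalition Size)** For every $T$ and every coalition $I$ of size $k\ge1$, there are rewards and a prior with the following property. Every algorithm with $\mathrm{BayesRegret}([n]\setminus I,T)\le kT/2$ has
$$\mathrm{BayesRegret}(I,T)\ge c\min\Big\{kT,\ \sqrt{DSAkT}+\frac{kDS}{\log_A(nA)}\Big\}.$$

The condition on the other agents is empty when $I=[n]$. Otherwise, it only forbids them from accepting regret linear in $T$ on behalf of $I$.

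**Proof Sketch:** The first term comes from hiding one slightly better pair. For the second, we arrange about $S/D$ combination locks of length about $D$ in a ring. An agent that fails a lock is carried on to the next, so the whole population circles the ring together. A lap takes about $S$ steps and reveals about $\log_A(nA)$ symbols of each lock.

Take $A=2$, $D=S$, $T=S^2$ and $k=n=T^2$. The lower bound is then of order $T^3/\log T$, whereas $DS\sqrt{AnT}$ is of order $T^{5/2}$. Hence bounds of the form $\tilde O(DS\sqrt{AnT})$ cannot hold without a restriction on $n$.

### 4.2 Lower Bounds for Shared Policies

A *shared-policy algorithm* chooses at each time one deterministic policy, possibly at random and depending on the history, and all agents follow it. The concurrent UCRL algorithm of [1] and the infinite-horizon algorithms of [5] have this form.

**Theorem 4.2. (The Value of Diversity)** There is a prior with a common reward on which every shared-policy algorithm has
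$$\mathrm{BayesRegret}([n],T)\ge c\,n\min\{T,DSA\}.$$

For $T=DSA$ and $n\ge\max\{SA,A^2\}$, Algorithm 1 has regret $\tilde O(nDS)$. This is smaller by a factor of $A$, up to logarithms.

**Proposition 4.3. (Doubling Alone Fails)** Consider Algorithm 2 of [5], which draws one common posterior sample per epoch and ends the epoch when the count of a played pair has at least doubled. For every $n$ and $T$, there is a prior on two MDPs with $S=A=2$ and $D=1$ on which its Bayesian regret is at least $nT/\big(16(2+\log_2T)\big)$.

In particular, Theorem 4.1 of [5] does not hold for that algorithm, even when $n=1$.

## 5 Conclusion

We have shown that self-interested posterior sampling agents, linked only by shared data, attain the optimal regret of a centrally planned team without resets, up to logarithmic factors and an additive $DS^2A$. The guarantee holds for every coalition at once. In the regime (3), the regret per agent falls as $\sqrt{DSAT/n}$ until it reaches about $DS$, and diversity among the agents is needed to reach that level.

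Several questions remain. We have not removed the term $DS^2A$ or determined the cost per agent when $D>S$. Our results are statistical and assume exact access to the posterior, including $\sigma_t^p$. Priors with unbounded bias span, such as Dirichlet priors, are covered only after conditioning on Assumption 2.1. Privately observed rewards and function approximation are natural next steps.

## References

[1] M. Agarwal, B. Ganguly, V. Aggarwal. Communication efficient parallel reinforcement learning. UAI, 2021.

[2] S. Agrawal, R. Jia. Optimistic posterior sampling for reinforcement learning: worst-case regret bounds. NeurIPS, 2017.

[3] I. Barnea, O. Levy, Y. Mansour. The horizon threshold in cooperative multi-agent reward-free exploration. arXiv:2602.01453, 2026.

[4] P. Bartlett, A. Tewari. REGAL: A regularization based algorithm for reinforcement learning in weakly communicating MDPs. UAI, 2009.

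[5] Y. Chen, P. Dong, Q. Bai, M. Dimakopoulou, W. Xu, Z. Zhou. Society of agents: Regret bounds of concurrent Thompson sampling. NeurIPS, 2022.

[6] Y. Chen et al. Concurrent learning with aggregated states via randomized least squares value iteration. arXiv:2501.13394, 2025.

[7] P. Cisneros-Velarde, B. Lyu, S. Koyejo, M. Kolar. One policy is enough: Parallel exploration with a single policy is near-optimal for reward-free reinforcement learning. arXiv:2205.15891, 2022.

[8] M. Dimakopoulou, B. Van Roy. Coordinated exploration in concurrent reinforcement learning. ICML, 2018.

[9] T. Goo, K. Hong. Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246, 2026.

[10] T. Jaksch, R. Ortner, P. Auer. Near-optimal regret bounds for reinforcement learning. JMLR, 2010.

[11] I. Osband, D. Russo, B. Van Roy. (More) efficient reinforcement learning via posterior sampling. NeurIPS, 2013.

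[12] I. Osband, B. Van Roy. Posterior sampling for reinforcement learning without episodes. arXiv:1608.02731, 2016.

[13] Y. Ouyang, M. Gagrani, A. Nayyar, R. Jain. Learning unknown Markov decision processes: A Thompson sampling approach. NeurIPS, 2017.

[14] M. Puterman. *Markov Decision Processes*. Wiley, 1994.

[15] D. Silver, L. Newnham, D. Barker, S. Weller, J. McFall. Concurrent reinforcement learning from customer interactions. ICML, 2013.

[16] A. Tuynman, R. Ortner. Transfer in reinforcement learning via regret bounds for learning agents. arXiv:2202.01182, 2022.

[17] W. Xu, S. Dong, B. Van Roy. Posterior sampling for continuing environments. Reinforcement Learning Conference, 2024.

[18] G. Zamir, M. Zurek, Y. Chen. Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926, 2026.

[19] Z. Zhang, Y. Chen, J. Lee, S. Du. Settling the sample complexity of online reinforcement learning. COLT, 2024.

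[20] Z. Zhang, Y. Jiang, Y. Zhou, X. Ji. Near-optimal regret bounds for multi-batch reinforcement learning. NeurIPS, 2022.

# Supplementary Material

## A Useful Lemmas

**Lemma A.1. (Maximal Inequality)** Let $(y_t)$ be an $(\mathcal F_t)$-martingale in $[0,B]$, let $\tau$ be a stopping time, and let $0<\eta\le B$. On $\{\tau\le T\}$,
$$\mathbb E\Big[\max_{\tau\le t\le T}y_t\,\Big|\,\mathcal F_\tau\Big]\le\eta+y_\tau\log(B/\eta).$$

*Proof.* By Doob's inequality, the maximum exceeds $u$ with conditional probability at most $y_\tau/u$. Integrate this over $[\eta,B]$, and use the bound $1$ on $[0,\eta]$. $\square$

**Lemma A.2. (Total Weight of the Pairs)** Let $Q^p=\sum_x\max_{t\le T}q_t^p(x)$ and $K=S(1+\log A)$. Then $\mathbb EQ^p\le K$, and $\mathbb P(Q^p>2jK)\le2^{-j}$ for all integers $j\ge0$.

*Proof.* We have $\sum_xq_t^p(x)=S$. So Lemma A.1 with $B=1$ and $\eta=1/A$ gives
$$\mathbb E\Big[\sum_x\max_{\tau\le t\le T}q^p_t(x)\,\Big|\,\mathcal F_\tau\Big]\le K.$$
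Taking $\tau=1$ proves the first claim.

For the second, let $\tau$ be the first $t$ with $\sum_x\max_{u\le t}q_u^p(x)>2jK$, so that $\{\tau\le T\}=\{Q^p>2jK\}$. If $Q^p>2(j+1)K$, then the sum in the display exceeds $2K$. By Markov's inequality, this has conditional probability at most $1/2$. Induction on $j$ completes the proof. $\square$

**Lemma A.3. (Uniform Martingale Bound)** Let $\Theta$ be a finite set. For each $\theta\in\Theta$, let $(X_i^\theta)_i$ be a finite sequence in $[0,B]$ adapted to a filtration $(\mathcal H_i)$, and put $\bar X_i^\theta=\mathbb E[X_i^\theta\mid\mathcal H_{i-1}]$. Then
$$\mathbb E\max_\theta\sum_iX_i^\theta\le2\,\mathbb E\max_\theta\sum_i\bar X_i^\theta+B\log|\Theta|.$$

*Proof.* Put $W_\theta=\sum_i(X_i^\theta-2\bar X_i^\theta)/B$. Since $\exp(u)\le1+2u$ on $[0,1]$, successive conditioning gives $\mathbb E\exp(W_\theta)\le1$. Jensen's inequality then gives $\mathbb E\max_\theta W_\theta\le\log|\Theta|$. $\square$

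**Lemma A.4. (Change of Measure)** Let $P,P'$ be distributions on $\mathcal S$ with $\|\sqrt P-\sqrt{P'}\|_2^2\le\eta$, and let $f$ have span at most $B$. Then
$$\mathrm{Var}_{P'}f\le2\mathrm{Var}_Pf+2B^2\eta,\qquad|(P'-P)f|\le2\sqrt{\eta\,\mathrm{Var}_Pf}+B\eta.$$

*Proof.* Shift $f$ so that $Pf=0$, and hence $|f|\le B$. Put $u=\sqrt{P'}-\sqrt P$. The first bound follows from $P'\le2P+2u^2$. The second follows from $P'-P=2u\sqrt P+u^2$ and the Cauchy–Schwarz inequality. $\square$

## B Proof of Theorem 3.1

Fix $I$ and $T$. An unlabelled sum runs over all steps $(t,p)$ with $t\le T$ and $p\in I$. The *segment* of a sample is the interval of times up to $T$ during which its agent uses it. Let $\mathsf m$ be the expected number of samples drawn by $I$ up to time $T$. With the notation of (2), define
$$\mathsf{Err}=\mathbb E\sum|e|,\qquad Z=\mathsf{Err}+D\mathsf m,$$
$$v=\mathrm{Var}_{P^*(x)}h^*,\qquad w=\mathrm{Var}_{P^*(x)}\delta,\qquad \mathsf V=\mathbb E\sum v,\qquad\mathsf W=\mathbb E\sum w.$$
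All these quantities are finite. Each pair doubles at most $b=1+\lfloor\log_2(nT)\rfloor\le C\iota$ times.

We repeatedly use a telescoping bound. Attach to each sample an indicator $\chi$ and a function $f$ of span at most $B$. Both must be determined by $M^*$, the sample, and the history when it is drawn. Then
$$\Big|\mathbb E\sum\chi\,\big(P^*(x)f-f(s)\big)\Big|\le B\,\mathbb E\,\#\{\text{samples with }\chi=1\}.\tag{B.1}$$
Indeed, conditioning just before each transition replaces $P^*(x_t^p)f$ by $f(s^p_{t+1})$. The resulting sum telescopes on every segment.

### B.1 Regret and Variances

**Lemma B.1.** We have $\mathrm{BayesRegret}(I,T)\le CZ$, $\ \mathsf V\le2DkT+CDZ$, and $\mathsf W\le CDZ$.

*Proof.* Whether agent $p$ draws at time $t$ is determined by $\mathcal F_t$. Given $\mathcal F_t$, the sample and $M^*$ are independent with law $\phi_t$. The segment has length at most $\min\{L_t^p,T\}$. Therefore (1) gives
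$$\mathbb E\sum(\lambda^*-\lambda_M)_+\le20D\mathsf m.$$
Now sum (2), first over the samples with $\lambda_M>\lambda^*$ and then over all samples. Apply (B.1) to $\delta$, whose span is at most $2D$. We obtain
$$\mathbb E\sum(\lambda_M-\lambda^*)_+\le\mathsf{Err}+2D\mathsf m,\qquad\mathbb E\sum\Delta\le\mathsf{Err}+22D\mathsf m.$$
The regret bound follows from (B.1) and the identity $\lambda^*-r^*(x)=\Delta+P^*(x)h^*-h^*(s)$.

For any $f$ with $|f|\le D$,
$$\mathrm{Var}_{P^*(x)}f\le P^*(x)f^2-f(s)^2+2D\,|f(s)-P^*(x)f|.$$
By (B.1), the difference $P^*(x)f^2-f(s)^2$ sums to at most $D^2\mathsf m$ in expectation. For $f=h^*$, the absolute value is at most $1+\Delta$. For $f=\delta$, it is at most $|\lambda_M-\lambda^*|+\Delta+|e|$ by (2). The bounds above now give both variance claims. $\square$

### B.2 Prediction Error

**Lemma B.2.** We have
$$\mathsf{Err}\le2D\mathsf m+C\Big(\iota\sqrt{SA(kT+\mathsf V)}+\iota S\sqrt{A\mathsf W}+\iota^2DS^2A\Big).$$

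*Proof.* **Confidence sets.** Put $\beta=3\iota$. For a model $M$, consider the following $2n+S$ functions $F$ of an outcome:

- the rewards $r^p$, with $B_F=1$;
- the values $h_M^p(s')$, with $B_F=D$;
- the indicators $\mathbf 1\{s'=y\}$ for $y\in\mathcal S$, with $B_F=1$.

Let $\mathcal C_t$ be the set of models $M$ with the following property. For every $x$ with $N=N_t(x)\ge1$ and every such $F$, the empirical mean of $F$ at $x$ differs from its mean under $M$ by at most
$$\sqrt{2\beta\,\mathrm{Var}_{M,x}(F)/N}+B_F\beta/N.$$

Given $M^*$, the outcomes at each pair can be generated in advance as an i.i.d. sequence. Bernstein's inequality and a union bound over $x$, $F$ and $N\le nT$ give, for $t\le T$,
$$\mathbb P(M^*\notin\mathcal C_t)\le2\exp(-\beta)\,SA\,nT\,(2n+S)\le1/(nT^2).$$
The set $\mathcal C_t$ is determined by $\mathcal F_t$, and a sample drawn at time $t$ has the same conditional law as $M^*$. Call a sample *bad* if it or $M^*$ lies outside the confidence set at the time of the draw. The expected number of bad samples is at most $2kT/(nT^2)\le2/T$.

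We always have $|e|\le2D$. So bad samples contribute at most $4D$ to $\mathsf{Err}$, and the last steps of segments contribute at most $2D\mathsf m$. Call all other steps *regular*.

**One regular step.** Let the sample $M$ be drawn at time $\tau$, and let it play $x$ at a regular step $t$. Since $x\in\pi_M$ and the segment continues, $x$ does not double at any of the times $\tau+1,\dots,t+1$. As $N_{t+1}(x)\ge1$, there is $j\ge0$ with
$$2^j\le N:=N_\tau(x)\le N_t(x)<N_{t+1}(x)<2^{j+1}.\tag{B.2}$$

Let $\hat P$ be the empirical transition law at $x$ at time $\tau$. If $|\hat u-u|\le\sqrt{2u\beta/N}+\beta/N$, then $(\sqrt{\hat u}-\sqrt u)^2\le6\beta/N$. To see this, bound the left side by $(\hat u-u)^2/u$ when $u\ge\beta/N$, and by $|\hat u-u|$ otherwise.

Put $\eta=6S\beta/N$ and omit the argument $x$. Both $\|\sqrt{\hat P}-\sqrt{P^*}\|_2^2$ and $\|\sqrt{\hat P}-\sqrt{P_M}\|_2^2$ are at most $\eta$. Hence $\|\sqrt{P_M}-\sqrt{P^*}\|_2^2\le4\eta$, and Lemma A.4 gives
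$$\mathrm{Var}_{P_M}h_M\le4v+4w+8D^2\eta.$$
Following [9], write
$$(P_M-P^*)h_M=(P_M-\hat P)h_M+(\hat P-P^*)h^*+(\hat P-P^*)\delta.$$
The definition of $\mathcal C_\tau$ bounds the first two terms and the reward error. Lemma A.4 bounds the third term by $2\sqrt{\eta w}+2D\eta$. Together, these give
$$|e|\le C\Big(\sqrt{\iota(1+v)/N}+\sqrt{\iota Sw/N}+\iota DS/N\Big).$$

**Summation.** For each $(x,j)$, fewer than $2^j$ steps satisfy (B.2). So the sum of $1/N$ over regular steps is at most $SAb$. The Cauchy–Schwarz and Jensen inequalities complete the proof. $\square$

### B.3 Number of Samples

Suppose that a sample is drawn at time $t$ and replaced at time $t+\ell\le T$. Call it *interrupted* if a pair in its policy doubles at time $t+\ell$. Otherwise call it *expired*, in which case $\ell=L_t^p$. Exactly $k$ samples are not replaced by time $T$.

A *timetable* is a set of entries $(x,u)$, with $2\le u\le T$, that has at most $b$ entries for each pair $x$. Let $\Theta$ be the set of all timetables. Then
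$$\log|\Theta|\le SAb\log T\le C\iota^2SA.$$
The actual doublings form a random timetable $\theta^*$. We say that $\theta$ *hits* a policy $\pi$ during an interval if it has an entry $(x,u)$ with $x\in\pi$ and $u$ in that interval.

We will apply Lemma A.3 with the indices $(t,p)$ in lexicographic order. The $\sigma$-field preceding $(t,p)$ is generated by $M^*$, by $\mathcal F_t$, and by the time-$t$ draws of earlier members of $I$. Given this $\sigma$-field, a draw by $p$ at time $t$ has law $\phi_t$.

**Lemma B.3. (Interruptions)** The expected number of interrupted samples is at most $\mathsf m/2+C\iota^2(kS+SA)$.

*Proof.* Fix $\theta\in\Theta$. For a draw by $p$ at time $t$, let $u^\theta$ be the largest integer in $[t,T]$ such that
$$\sum_{(x,u)\in\theta:\ t<u\le u^\theta}q_t^p(x)\le\tfrac14.$$
This integer is determined by $\mathcal F_t$. Let $X^\theta_{t,p}$ indicate that $p$ draws at time $t$ and that $\theta$ hits the new policy during $(t,u^\theta]$. Then $\bar X_{t,p}^\theta\le1/4$ when there is a draw, and $\bar X_{t,p}^\theta=0$ otherwise. Lemma A.3 gives
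$$\mathbb E\sum X_{t,p}^{\theta^*}\le\mathsf m/2+\log|\Theta|.$$

It remains to count the interrupted samples with $X^{\theta^*}_{t,p}=0$. Such a sample has $t+\ell>u^{\theta^*}$. Give each entry $(x,u)$ the weight $\max_{t'\le T}q_{t'}^p(x)$. By the maximality of $u^{\theta^*}$, the entries of $\theta^*$ in $(t,t+\ell]$ have total weight above $1/4$.

For one agent, these intervals are disjoint, and all of $\theta^*$ has weight at most $bQ^p$. So agent $p$ has at most $4bQ^p$ such samples. Lemma A.2 completes the proof. $\square$

**Lemma B.4. (All Samples)** We have $4D\mathsf m\le\mathsf{Err}+C\mathcal B(k)$.

*Proof.* **Marked samples.** Put $L_0=\iota^{-1}\sqrt{DkT/(SA)}$. At most $kT/L_0$ expired samples have commitment time above $L_0$.

To count the other expired samples, we mark some samples in chronological order. A sample drawn by $p$ at time $t$, with $L=L_t^p$, is *marked* if both of the following hold:

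- $L\le L_0$ and $t+L\le T$;
- agent $p$ drew no marked sample with the same $L$ during $(t-L,t)$.

Being marked is determined by $\mathcal F_t$. Let $\mathsf m'$ be the expected number of marked samples.

Every expired sample with $L\le L_0$ is drawn in the window $[t,t+L)$ of a marked sample with the same agent and the same $L$. Two such expired samples are drawn at least $L$ steps apart, so each window contains at most one. Hence the expected number of expired samples is at most $\mathsf m'+kT/L_0$. Together with Lemma B.3, this gives
$$\mathsf m\le2\mathsf m'+2kT/L_0+C\iota^2(kS+SA).\tag{B.3}$$

**Marked samples produce prediction error.** By (1) and the definition of $\sigma_t^p$,
$$10D\mathsf m'\le\mathbb E\sum_{\text{marked}}L\,(\lambda_M-\lambda^*)_+ .$$
A marked sample that is not interrupted has $\ell=L$. Summing (2) over the marked samples with $\lambda_M>\lambda^*$ and using (B.1), we get
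$$\mathbb E\sum_{\text{marked}}\ell\,(\lambda_M-\lambda^*)_+\le\mathsf{Err}+2D\mathsf m'.$$
Consequently,
$$8D\mathsf m'\le\mathsf{Err}+Y,\qquad Y=\mathbb E\sum_{\text{marked, interrupted}}L\,(\lambda_M-\lambda^*)_+ .\tag{B.4}$$

**Bound on $Y$.** Fix $\theta\in\Theta$. Put $X_{t,p}^\theta=L(\lambda_M^p-\lambda^p_{M^*})_+$ if $p$ draws a marked sample $M$ at time $t$ and $\theta$ hits $\pi_M^p$ during $(t,t+L]$. Put $X_{t,p}^\theta=0$ otherwise. These variables lie in $[0,L_0]$, and $Y\le\mathbb E\sum X_{t,p}^{\theta^*}$. At a marked draw,
$$\bar X^\theta_{t,p}\le\sum_{(x,u)\in\theta:\ t<u\le t+L}L\,z_t^p(x),$$
where
$$z_t^p(x)=\int(\lambda^p_M-\lambda^p_{M^*})_+\mathbf 1\{x\in\pi^p_M\}\,\phi_t(dM).$$

For fixed $p$ and $L$, the intervals $(t,t+L]$ of marked samples are disjoint. Let $\tau=\tau(p,L)$ be the first time with $L_\tau^p=L$, and interpret an empty maximum as zero. Lemma A.3 gives
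$$Y\le2b\sum_{p\in I}\sum_{L}\mathbb E\sum_x\max_{\tau\le t\le T}L\,z_t^p(x)+L_0\log|\Theta|,\tag{B.5}$$
where $L$ runs over the powers of two up to $T$. There are at most $b$ of these.

Fix $p$ and $L$. On $\{\tau\le T\}$, let $\mu$ be the mean of $\lambda^p_M$ under $\phi_\tau$, and put $f(M)=L|\lambda_M^p-\mu|$. Otherwise put $f=0$. Then $0\le f\le T$. On $\{\tau\le T\}$, Jensen's inequality and (1) give
$$\mathbb E[f(M^*)\mid\mathcal F_\tau]\le2L\sigma_\tau^p\le40D.$$
For $t\ge\tau$, the triangle inequality gives
$$L\,z^p_t(x)\le y_t(x)+f(M^*)\,q_t^p(x),\qquad y_t(x)=\mathbb E\big[f(M^*)\mathbf 1\{x\in\pi^p_{M^*}\}\mid\mathcal F_t\big].$$

Each $y_t(x)$ is a martingale in $[0,T]$, and $\sum_xy_\tau(x)\le40DS$. By Lemma A.1 with $\eta=1/A$,
$$\mathbb E\sum_x\max_{\tau\le t\le T}y_t(x)\le S+40DS\log(AT).$$
For the other term, use $Q^p\le SA$ and Lemma A.2 with $j=\lceil\log_2(AT)\rceil$:
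$$\mathbb E[f(M^*)Q^p]\le40D\cdot2jK+T\cdot SA\cdot2^{-j}\le C\iota^2DS.$$
Substituting both bounds into (B.5) yields
$$Y\le C\iota^4kDS+C\iota^2SAL_0.$$

Finally, multiply (B.3) by $4D$ and apply (B.4). Our choice of $L_0$ makes $DkT/L_0=\iota^2SAL_0=\iota\sqrt{DSAkT}$, which proves the lemma. $\square$

### B.4 Completing the Proof

By Lemma B.4, the term $2D\mathsf m$ in Lemma B.2 is at most $\mathsf{Err}/2+C\mathcal B(k)$. Move $\mathsf{Err}/2$ to the left side and insert the variance bounds of Lemma B.1. Using Lemma B.4 once more to bound $D\mathsf m$, we find
$$Z\le C\mathcal B(k)+C\iota S\sqrt{ADZ}\le C\mathcal B(k)+Z/2+C\iota^2DS^2A.$$
Hence $Z\le C\mathcal B(k)$, and Lemma B.1 gives the theorem. $\square$

## C Proofs of the Lower Bounds

Sections C.1 and C.2 prove the two terms of Theorem 4.1 separately, each capped at $kT$. Choosing the instance with the larger bound proves the theorem.

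### C.1 The Term $\sqrt{DSAkT}$

**Construction.** Let $m$ be the largest power of two with $2m+1\le S$, and put $\rho=4/D$. All agents start in a home state. There, one action stays at home, and the others lead to the root of a complete binary tree with $m$ leaves. Actions move deterministically down the tree, and both children of each node are available. The leaves are at distance $d=1+\log_2m$ from home.

In the null model, every action at a leaf moves to a goal state with probability $\rho$ and otherwise stays. Every action at the goal moves home with probability $\rho$ and otherwise stays. There are $J=mA\ge SA/4$ leaf pairs. For each such pair $x$, model $x$ raises the probability of reaching the goal from $x$ to $\rho(1+\epsilon)$, where
$$\epsilon=\min\Big\{1,\tfrac1{24}\sqrt{J/(2\rho kT)}\Big\}.$$
By (3), we have $\rho\le1/4$, $d\rho\le1$ and $J\ge24$. All diameters are at most $2d+2/\rho\le D$.

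The prior puts mass $1/2$ on the null model and spreads the rest uniformly over the others. Members of $I$ earn $1$ at the goal, the other agents earn $1$ for staying at home, and all other rewards are zero.

**Regret in each model.** For members of $I$, the null model has gain $\lambda_0=1/(2+d\rho)\ge1/3$. Its bias $h_0$ equals $j\lambda_0$ at non-goal states at distance $j$ from home, and $(d+1/\rho)\lambda_0$ at the goal. Since $h_0$ is smallest at home, the expected regret of $I$ in the null model is nonnegative.

In model $x$, every pair $x'=(s,a)$ satisfies
$$r(x')+P(x')h_0-h_0(s)\le\lambda_0+\epsilon\lambda_0\mathbf 1\{x'=x\}.$$
The optimal gain of model $x$ is at least
$$\big(1+d\rho+1/(1+\epsilon)\big)^{-1}\ge\lambda_0+\epsilon\lambda_0/6.$$
Let $N_I(x)$ count the plays of $x$ by $I$. Telescoping shows that the regret of $I$ in model $x$ is at least
$$\epsilon\lambda_0\big(kT/6-\mathbb E_xN_I(x)\big).\tag{C.1}$$

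**Change of measure.** The other agents have nonnegative regret at every step and lose $1$ at each visit to a leaf. By the hypothesis of the theorem, they make at most $kT$ such visits in expectation under the null model. So the total counts $N(x)=N_{T+1}(x)$ satisfy $\sum_x\mathbb E_0N(x)\le2kT$, where the sum is over leaf pairs.

By the chain rule, the divergence between the laws of the history under the null model and model $x$ is
$$\mathbb E_0N(x)\cdot\mathrm{kl}\big(\rho,\rho(1+\epsilon)\big)\le2\rho\epsilon^2\,\mathbb E_0N(x).$$
Pinsker's and Jensen's inequalities now give
$$\frac1J\sum_x\mathbb E_xN_I(x)\le\frac{kT}J+kT\epsilon\sqrt{\frac{2\rho kT}J}\le\frac{kT}{12}.$$
By (C.1),
$$\mathrm{BayesRegret}(I,T)\ge\epsilon kT/72\ge c\min\{kT,\sqrt{DSAkT}\}.\qquad\square$$

### C.2 The Term $kDS/\log_A(nA)$

**Construction.** Put $d=\lfloor D/4\rfloor$. Let $m$ be the largest power of two with $2md\le S$, so that $md>S/4$. There are $m$ locks, indexed by $i\in\mathbb Z_m$, with independent uniform codes $w^i\in\mathcal A^d$. Lock $i$ has states $(i,j,\mathrm{on})$ for $1\le j\le d$ and $(i,j,\mathrm{off})$ for $2\le j\le d$. Its entrance is $(i,1,\mathrm{on})$. The transitions are deterministic:

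- For $j<d$, action $w_j^i$ at $(i,j,\mathrm{on})$ leads to $(i,j+1,\mathrm{on})$. Every other pair at position $j$ leads to $(i,j+1,\mathrm{off})$.
- Action $w_d^i$ at $(i,d,\mathrm{on})$ *opens* the lock and leads to a goal state. Every other pair at position $d$ leads to the entrance of lock $i+1$.
- At the goal, one action stays. The others lead to the root of a complete binary tree, navigated as in Section C.1, whose leaves are the $m$ entrances.

There are $2md$ states. The common reward is $1$ at the goal and $0$ elsewhere, so the optimal gain is $1$.

By (3), we have $1+\log_2m\le d$. Thus at most $d$ steps are needed to reach an entrance, $d$ to reach the goal from there, and $2d$ to reach any state from the goal. The diameter is at most $4d\le D$.

All agents start at the entrance of lock $0$. Until a lock is opened, they all occupy the same position $(i,j)$ at each time, and one lap of the ring takes $md$ steps.

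**No lock opens early.** Put $R=\lfloor d/(16\log_A(nA))\rfloor$, which is at least $1$ by (3). Let $E_i$ be the event that lock $i$ is the first to be opened and that this happens within $R$ laps. Fix the algorithm's randomness and all the other codes. We count the codes $w=w^i$ for which $E_i$ occurs.

Put $a_0=0$. For each lap $u\le R$, record three items:

1. the length $a_u$ of the longest prefix of $w$ that any agent has played from the entrance of lock $i$ in laps $1,\dots,u$;
2. an agent $p_u$ that plays this prefix in lap $u$, if $a_u>a_{u-1}$;
3. the symbol $w_{a_u+1}$, if $a_u<d$.

After the opening we keep $a_u=d$. Unused items take a fixed default value.

The record determines $w$, because it allows us to replay the interaction step by step. Consider position $j$ of lock $i$ in lap $u$. If $j\le a_{u-1}$, then $w_j$ has already been recovered. If $a_{u-1}<j\le a_u$, then $w_j$ is the action of $p_u$, which can be computed from the history so far. If $j=a_u+1$, then $w_j$ is recorded. At later positions no agent is in an "on" state, so the code does not affect the transitions. At the opening, all of $w$ has been recovered.

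The sequence $(a_u)$ is nondecreasing, so there are at most $\binom{d+R}R(nA)^R$ records. Since $R\le d/16$,
$$\binom{d+R}R\le4^R(4/3)^d\le A^{0.55d},\qquad(nA)^R\le A^{d/16}.$$
Dividing by $A^d$ gives $\mathbb P(E_i)\le2^{-d/3}$. By (3), $m2^{-d/3}\le1/2$.

So, with probability at least $1/2$, no reward is earned during the first $Rmd\ge cDS/\log_A(nA)$ steps. Regret is nonnegative at every step. Therefore each agent has Bayesian regret at least $c\min\{T,DS/\log_A(nA)\}$. $\square$

### C.3 Proof of Theorem 4.2

Use the prior of Section C.2, now with $R=\lfloor dA/32\rfloor\ge1$. Under a shared-policy algorithm, all agents follow the same trajectory. The sequence $(a_u)$ alone then allows the replay. Symbols up to $a_{u-1}$ are already known, and an action taken in an "on" state at a position $j>a_{u-1}$ is correct exactly when $j\le a_u$. Hence
$$\mathbb P(E_i)\le\binom{d+R}dA^{-d}.$$
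Put $q=3/(2A)\le3/4$. We have $\binom{d+R}dq^d(1-q)^R\le1$ and $(1-q)^{-1}\le\exp(2q)$. These give
$$\mathbb P(E_i)\le(2/3)^d\exp(3d/32)\le2^{-d/3}.$$
As before, with probability at least $1/2$, no reward is earned during the first $Rmd\ge cDSA$ steps. $\square$

### C.4 Proof of Proposition 4.3

There are two states, $0$ and $1$, and all agents start at $0$. At state $0$, action 1 stays with reward $1/2$, and action 2 moves to state $1$ with reward $0$. At state $1$, action 1 returns to $0$ with reward $0$, and action 2 has reward $3/4$. In the *good* MDP this last action stays at $1$. In the *bad* MDP it returns to $0$.

Both MDPs have diameter $1$. Their optimal gains are $3/4$ and $1/2$, and every gain-optimal stationary policy of the bad MDP stays at state $0$. Put $G=2+\log_2T$, and give the good MDP prior probability $q=1/(2G)$.

As long as every sample is bad, all agents stay at $0$ and the posterior does not change. The epochs then have lengths $1,1,2,4,\dots$, so at most $G$ of them start by time $T$. With probability at least $q(1-q)^G\ge q/2$, the true MDP is good and all these samples are bad. On that event the regret is $nT/4$.

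On every other path the regret is nonnegative. In the good MDP no reward exceeds $3/4$, and in the bad MDP every reward of $3/4$ directly follows a reward of $0$. The Bayesian regret is therefore at least $qnT/8=nT/(16G)$. $\square$
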